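\documentclass[aip,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{A Short Proof that Degenerate and Non--Degenerate Correlated Real Wishart Ensembles Share their Bulk and Regular Edge Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wirtz, Kieburg and Guhr found by supersymmetry that a large correlated real Wishart ensemble keeps its spectral statistics when the matrix dimensions and the multiplicities of the empirical eigenvalues are multiplied by the same integer. We give a short rigorous proof. We assume that the two dimensions are comparable, and that the empirical eigenvalues are bounded away from zero and, with boundedly many exceptions, bounded above. In the bulk and at every regular soft edge, all $k$--point correlation functions converge locally uniformly to those of the Gaussian Orthogonal Ensemble, and they factorize over separated bulk points. We also obtain the level density, the positions and fluctuations of separated outliers and, at a regular top edge without outliers, the Tracy--Widom law. The proof uses Gaussian integration by parts, an ordering of the eigenvector overlaps and a coupling of finite--dimensional diffusions. No local law or universality theorem is quoted.
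\end{abstract}

\maketitle

\section{Introduction}

Since Wishart's work~\cite{Wishart}, products of Gaussian matrices have served as the reference model for correlations estimated from finite time series. For complex entries the eigenvalues form a determinantal process, whatever the true correlations are. Most data are real, however, and then no such structure is available.

We consider real $p\times n$ matrices $W$ with density
\begin{equation}\label{model}
P(W|C)\propto\exp\Big(-\frac n2\,\tr WW^TC^{-1}\Big),
\end{equation}
where the empirical correlation matrix $C$ has eigenvalues $\Lambda_1,\dots,\Lambda_p>0$. The \emph{$l$--fold degenerate ensemble} is obtained by replacing $(p,n,C)$ with $(lp,ln,C\otimes 1_l)$. The main result of Wirtz, Kieburg and Guhr~\cite{WKG} is that, for large $p$ and $n$, the level density and the local correlations in the bulk and at the soft edges do not depend on $l$, the latter being those of the Gaussian Orthogonal Ensemble (GOE). The position and the fluctuation scale of an outlier do not depend on $l$ either. Their derivation is a saddle point approximation of a supermatrix integral, with the boundary terms treated by Rothstein's theory.

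Several parts of this statement have rigorous proofs. The level density is classical~\cite{MP,SB,SC}, and outliers were treated in Refs.~\cite{Paul,BY}. The Tracy--Widom law at regular edges was proved by resolvent comparison~\cite{LS,FJ}, based on the optimal local law~\cite{KY}. Recently, Bourgade and Huang~\cite{BH} showed that the microscopic loop equations characterize the sine and Airy processes. They do so by solving deformed Calogero--Moser systems. Riabov~\cite{Riabov} gave a second proof, which combines a Taylor recursion for related systems with maximum principles. The work closest to ours is that of Ma, Fan and Misiakiewicz~\cite{MFM}, who deduce the edge statistics from this characterization and local laws, for much more general data. We know of no published proof of the bulk statement for general $C$. The established routes to such statements require a local law together with either the relaxation of Dyson Brownian motion~\cite{LSY}, or a quantum ergodicity estimate and the above characterization, as in Ref.~\cite{GHW}.

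We follow Ref.~\cite{BH} in making the loop equation the target, but we prove all steps. Two observations keep the proof short. First, given the spectrum, the mean overlaps of the eigenvectors with $C^{-1}$ are monotone in the eigenvalue. Hence a rough estimate far above the level spacing fixes every single overlap near a bulk point. Second, once independent $\chi^2$ weights are attached to the eigenvalues, the loop equation becomes the Fokker--Planck equation of a finite--dimensional diffusion. Uniqueness then follows by driving two solutions with the same noise.

The diffusions themselves are known from tridiagonal and related models. They are due to Ram\'irez, Rider and Vir\'ag~\cite{RRV} at the edge, and to Killip and Stoiciu~\cite{KS} and Valk\'o and Vir\'ag~\cite{VV} in the bulk. The weights are the spectral weights of such models~\cite{DE}. We also borrow the continuity argument of Ref.~\cite{ESY}, the derivation of moment bounds from loop equations~\cite{BMP,BH}, and the determinant reduction for outliers~\cite{Paul,BY}.

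In section~\ref{sec:setup} we state the result and collect what is needed about the resolvent. In section~\ref{sec:loop} we show that the loop equation determines the local statistics. We treat the bulk in section~\ref{sec:bulk}, and the outliers and soft edges in section~\ref{sec:edge}. Section~\ref{sec:concl} contains our conclusions. The passage from weak to pointwise convergence is given in appendix~\ref{app}.

\section{The $k$--Point Correlation Functions and the Resolvent}\label{sec:setup}

We formulate the theorem in section~\ref{sec:thm}. Sections~\ref{sec:rough} and~\ref{sec:ibp} provide one estimate and one exact identity.

\subsection{Setting and statement of the result}\label{sec:thm}

We take $C$ diagonal, and we fix $l\in\mathbb N$ and $0<\tau<1$. All other data may depend on $n$. We assume
\begin{equation}\label{ass}
\tau\le\gamma^2=\frac pn\le1,\qquad \min_j\Lambda_j\ge\tau,\qquad \#\{j:\Lambda_j>1/\tau\}\le1/\tau .
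\end{equation}
Thus boundedly many $\Lambda_j$ may be arbitrarily large, and no limiting distribution is required. With $a_j=1/\Lambda_j$, put
\begin{equation}
g(q)=-\frac1q+\frac1n\sum_{j=1}^p\frac1{a_j+q}.
\end{equation}
For $\zeta$ in the upper half--plane $\IC_+$, the equation $g(q)=\zeta$ has exactly one root $q(\zeta)\in\IC_+$. This root is the Stieltjes transform of a probability measure, and it has a boundary value $q(x)$ at every real $x\ne0$~\cite{MP,SB,SC}.

Let $\lambda_i$ be the eigenvalues of $WW^T$. Given a position $x$ and a scale $\delta$, we write $R_k$ for the $k$--point correlation function of the unfolded eigenvalues $\xi_i=(\lambda_i-x)/\delta$, that is, the mean density of ordered $k$--tuples of distinct points. We write $X_k^{\rm sine}$ and $X_k^{\rm Airy}$ for the classical limits of these functions for the GOE, at the band center with unit density and at the upper edge, respectively~\cite{AGZ}.

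\begin{theorem}
Assume~\eqref{ass}, consider the $l$--fold degenerate ensemble, put $N=ln$, and let $n\to\infty$.

{\rm(a) Level density.} For every fixed $\zeta\in\IC_+$, we have $N^{-1}\tr(W^TW-\zeta)^{-1}-q(\zeta)\to0$ in probability.

{\rm(b) Bulk.} Let $x\ge\tau$, $\im q(x)\ge\tau$ and $\delta=\pi/(N\,\im q(x))$. Then $R_k\to X_k^{\rm sine}$ locally uniformly for every $k$. In particular, the normalized level density at $x$ is $(1+o(1))\,\im q(x)/(\pi\gamma^2)$. For finitely many such points with $n|x^{(a)}-x^{(b)}|\to\infty$, the joint correlation functions converge locally uniformly to the product of the individual limits.

{\rm(c) Soft edges.} Let $x=g(q_0)$, where $q_0$ is real and
\begin{equation}\label{reg}
g'(q_0)=0,\qquad |g''(q_0)|\ge\tau,\qquad \tau\le|q_0|\le1/\tau,\qquad \min_j|a_j+q_0|\ge\tau .
\end{equation}
Let $\delta$ be the real cube root of $g''(q_0)/(2N^2)$. Then $R_k\to X_k^{\rm Airy}$ locally uniformly for every $k$. If moreover $-\min_ja_j<q_0<0$, then $(\lambda_{\max}-x)/\delta$ converges in law to the Tracy--Widom distribution of the GOE.

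{\rm(d) Outliers.} Put
\begin{equation}
x_o=\Lambda_o\Big(1+\frac1n\sum_{j\ne o}\frac{\Lambda_j}{\Lambda_o-\Lambda_j}\Big),\qquad
\sigma^2=1-\frac1n\sum_{j\ne o}\frac{\Lambda_j^2}{(\Lambda_o-\Lambda_j)^2},
\end{equation}
and suppose that $\sigma^2\ge\tau$ and $|\Lambda_o/\Lambda_j-1|\ge\tau$ for all $j\ne o$. Then the point process of the $\sqrt n\,(\lambda_i-x_o)/(\sigma\Lambda_o)$ converges in law, in the vague topology, to the spectrum of $Z/\sqrt l$. Here $Z$ is an $l\times l$ GOE matrix with $\E Z_{ab}^2=1+\delta_{ab}$.
\end{theorem}

None of $q$, $x$, $x_o$, $\sigma$ and $X_k$ depends on $l$. This is the coincidence found in Ref.~\cite{WKG}. Condition~\eqref{reg} is the usual quantitative form of a generic square root edge~\cite{KY,FJ}. The width of an outlier given in Ref.~\cite{WKG} is the scale $2\sigma\Lambda_o/\sqrt n$. The shape of the peak depends on $l$, as noted there, and so does its variance, through the factor $1+1/l$.

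The degenerate ensemble is again of the form~\eqref{model}. It has the same function $g$ and satisfies~\eqref{ass} with $\tau/l$. It therefore suffices to prove (a)--(c) for $l=1$. Implied constants below never depend on $n$.

\subsection{A rough estimate and the macroscopic level density}\label{sec:rough}

Let $H=W^TW=\sum_j\Lambda_jy_jy_j^T$, where the $y_j\in\IR^n$ are independent Gaussian vectors with covariance $1_n/n$. Its eigenvalues are $\lambda_1,\dots,\lambda_p$ and $\lambda_{p+1}=\dots=\lambda_n=0$. With the normalized eigenvectors $u_i$ of $WW^T$, we define
\begin{equation}\label{defK}
m(\zeta)=\frac1n\tr(H-\zeta)^{-1},\qquad K_j(\zeta)=\sum_{i=1}^p\frac{\lambda_iu_i(j)^2}{\lambda_i-\zeta},\qquad K=\frac1n\sum_{j=1}^pK_j=1+\zeta m .
\end{equation}
Since $K_j=\Lambda_jy_j^T(H-\zeta)^{-1}y_j$, the rank one resolvent formula gives $K_j=m_j/(a_j+m_j)$, where $m_j=y_j^T(H-\Lambda_jy_jy_j^T-\zeta)^{-1}y_j$. Hence
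\begin{equation}\label{sc}
\frac m{a_j+m}-K_j=\frac{a_j(m-m_j)}{(a_j+m)(a_j+m_j)},\qquad m\,\big(g(m)-\zeta\big)=\frac1n\sum_j\Big(\frac m{a_j+m}-K_j\Big).
\end{equation}

Write $\eta=\im\zeta$ and $\omega=(\log n)^2/\sqrt{n\eta}$. There is an event $\Omega$, whose complement has probability smaller than any power of $1/n$, on which
\begin{equation}\label{conc}
\max_j|m_j-m|\le\omega\sqrt{1+\im m},\qquad \im m\gtrsim\eta
\end{equation}
for all $\zeta$ in a given bounded set with $\eta\ge n^{-3/4}$. Indeed, given the other rows, $m_j$ is a linear combination of independent $\chi^2$ variables. Its mean is within $1/(n\eta)$ of $m$, and its variance is $O((1+\im m)/(n\eta))$. Bernstein's inequality~\cite{Ver} and a union bound over a polynomially fine grid give the first estimate. For the second, $H$ has trace $O(n)$ after removing boundedly many terms, so at least $n/3$ of its eigenvalues are $O(1)$.

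Let $\eta\ge n^{-1/10}$. Then $|a_j+m_j|\ge\im m/2$ by~\eqref{conc}, and always $a_j/|a_j+m|\le|m|/\im m$. Thus~\eqref{sc} gives $|g(m)-\zeta|\lesssim(\log n)^2n^{-1/2}\eta^{-3}=o(\eta)$. So $g(m)\in\IC_+$, and uniqueness of the root implies
\begin{equation}\label{global}
m(\zeta)=q\big(\zeta+o(\eta)\big)\qquad\text{on }\Omega,\text{ for }\eta\ge n^{-1/10}.
\end{equation}
As $|q'|\le\eta^{-2}$, this proves part (a).

We continue toward the real axis at three kinds of points $x=g(q_0)$, and we write $d_j=a_j+q_0$. A \emph{bulk point} is as in (b), with $q_0=q(x)$. An \emph{edge point} is as in (c). A \emph{gap point} has $q_0=-1$, $\min_j|d_j|\ge\tau$ and $g'(q_0)\ge\tau$. At gap points we shall never use the lower bounds in~\eqref{ass}. Differentiating $qg(q)$ gives
\begin{equation}\label{sums}
\frac1n\sum_j\frac{a_j}{d_j^2}=x+q_0g'(q_0),\qquad -\frac1n\sum_j\frac{a_j}{d_j^3}=g'(q_0)+\frac{q_0}2g''(q_0).
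\end{equation}
At a bulk point, the imaginary part of $q_0g(q_0)=xq_0$ yields $x=n^{-1}\sum_ja_j/|d_j|^2$. Therefore $x$ and $q_0$ are bounded, and
\[
-\re\big(q_0g'(q_0)\big)=\frac{2(\im q_0)^2}n\sum_j\frac{a_j}{|d_j|^4}\gtrsim1 .
\]
In all three cases, Taylor's formula now provides a disc $D$ of fixed radius around $q_0$ on which
\begin{equation}\label{disc}
|q|\asymp1,\qquad |a_j+q|\gtrsim1+a_j,\qquad |g(q)-x|\gtrsim|q-q_0|^\nu,
\end{equation}
with $\nu=2$ at an edge point and $\nu=1$ otherwise.

\begin{lemma}
On $\Omega$, for $|\re\zeta-x|\le n^{-1/10}$ and $n^{-3/4}\le\eta\le n^{-1/10}$,
\begin{equation}\label{rough}
|m-q_0|+\max_j|K_j-q_0/d_j|\lesssim(|\zeta-x|+\omega)^{1/\nu}.
\end{equation}
\end{lemma}

\begin{proof}
There are $\zeta\in\IC_+$ arbitrarily close to $x$ with $q(\zeta)\in D$. At a bulk point this holds by definition. At the other points it holds because $g$ maps some points of $\IC_+$ arbitrarily close to $q_0$ into $\IC_+$. By~\eqref{disc}, $q(\zeta)$ cannot meet $\partial D$ while $|\zeta-x|\le3n^{-1/10}$, so it stays in $D$. By~\eqref{global}, $m\in D$ at $\eta=n^{-1/10}$.

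Now decrease $\eta$. As long as $m\in D$, Eqs.~\eqref{sc}, \eqref{conc} and~\eqref{disc} give $K_j=m/(a_j+m)+O(\omega)$ and $g(m)=\zeta+O(\omega)$, and hence~\eqref{rough}. Its right hand side is $o(1)$, so $m$ never reaches $\partial D$.
\end{proof}

\subsection{Integration by parts on the local scale}\label{sec:ibp}

We put $\zeta=x+\delta z$ and $\epsilon=1/(n\delta)$, and we regard $m$ and $K_j$ as functions of $z\in\IC\setminus\IR$. A prime on them denotes $d/dz$. We define $s$ by $m=\re q_0+\epsilon s$, so that
\begin{equation}\label{defs}
s(z)=c+\sum_{i=1}^n\frac1{\xi_i-z}
\end{equation}
with a real non--random $c$. All errors will be measured by
\[
Y=1+|s(\imath)| .
\]
As $\im s(\imath)=\sum_i(1+\xi_i^2)^{-1}$, we have $|s|\lesssim Y$ on compact subsets of $\IC\setminus\IR$, and a bounded interval contains $O(Y)$ points.

Let $\mathcal R$ be the algebra of rational functions that vanish at infinity and have no real poles. It is spanned by the powers of $r_z(\xi)=1/(\xi-z)$. For $A$ holomorphic on $\IC\setminus\IR$, let $A[r]$ be the sum of the residues of $Ar$ at the poles of $r$. Then
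\[
A[r_z]=A(z),\qquad A'[r]=-A[r'],\qquad s[r]=c\,1[r]+\sum_ir(\xi_i),
\]
and $1[r]$ and $z[r]$ are the coefficients of $\xi^{-1}$ and $\xi^{-2}$ in the expansion of $r$ at infinity. For $\varphi\in\mathcal R$ real on $\IR$, we put
\begin{equation}\label{Fphi}
F_\varphi=e^{\imath c\,1[\varphi]}\prod_i\big(1-2\imath\varphi(\xi_i)\big)^{-1/2}=\exp\int_0^1s\Big[\frac{\imath\varphi}{1-2\imath t\varphi}\Big]dt .
\end{equation}
We have $|F_\varphi|\le1$. The poles in the last expression stay in a compact subset of $\IC\setminus\IR$, so $F_\varphi$ is continuous under locally uniform convergence of $s$.

A \emph{test function of degree $d$} is a linear combination of products of at most $d$ factors $s[r]$ and at most one factor $F_\varphi$. The coefficients, the $r$ and the $\varphi$ must not depend on $n$. Such an $F$ is $O(Y^d)$, and $\partial F/\partial\xi_i=\nabla F(\xi_i)$ for a random function $\nabla F\in\mathcal R$ that decays like $\xi^{-2}$. It is given by the product rule and by $\nabla s[r]=r'$, $\nabla F_\varphi=\imath\varphi'F_\varphi/(1-2\imath\varphi)$.

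For every test function $F$ and every $r\in\mathcal R$,
\begin{equation}\label{ibp}
\E\,F\,\big((a_j+m)K_j+\epsilon K_j'-m\big)[r]=2\epsilon\,\E\,K_j[r\nabla F].
\end{equation}
To see this, let $G=(WW^T-\zeta)^{-1}$ and $\partial_{j\mu}=\partial/\partial W_{j\mu}$. Then $K_j=1+\zeta G_{jj}=\sum_\mu W_{j\mu}(GW)_{j\mu}$, and differentiation gives
\begin{align*}
\sum_\mu\partial_{j\mu}(GW)_{j\mu}&=nG_{jj}(1-K)-\partial_\zeta K_j=nm(1-K_j)-\partial_\zeta K_j,\\
\sum_\mu(GW)_{j\mu}\,\partial_{j\mu}F&=2\sum_i\frac{\lambda_iu_i(j)^2}{\lambda_i-\zeta}\frac{\partial F}{\partial\lambda_i}=\frac2\delta K_j[r_z\nabla F].
\end{align*}
The Gaussian rule $na_j\E[W_{j\mu}f]=\E\,\partial_{j\mu}f$ yields~\eqref{ibp} for $r=r_z$. Derivatives in $z$ and linearity give the general case.

\section{The Loop Equation Determines the Local Statistics}\label{sec:loop}

This section does not refer to the Wishart model. The following statement is the real case of the criterion of Ref.~\cite{BH}, with the $F_\varphi$ added to the test functions. We prove it in sections~\ref{sec:mom}--\ref{sec:uedge}.

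\begin{proposition}
Let $U(z)=-\pi^2$ or $U(z)=z$. Consider a sequence of random functions of the form~\eqref{defs}. Suppose that for every test function $F$, of degree $d$ say, and every $r\in\mathcal R$,
\begin{equation}\label{loop}
\E\big\{F\,(s^2+s'-U)[r]-2s[r\nabla F]\big\}=o(1)\,\E Y^{d+2}.
\end{equation}
Then all moments of $Y$ are bounded, the point process $\sum_i\delta_{\xi_i}$ converges in law, and its correlation measures converge vaguely. The limits depend only on $U$.
\end{proposition}

The limits are identified by the GOE with density proportional to $\exp(-n\,\tr H^2/4)$. Integration by parts in its eigenvalues gives
\[
\E\,F\,(m^2+\zeta m+1+\epsilon m')[r]=2\epsilon^2\,\E\,s[r\nabla F].
\]
For $(x,q_0,\epsilon)=(0,\imath,1/\pi)$ this is~\eqref{loop} with $U=-\pi^2$. For $(x,q_0,\epsilon)=(2,-1,n^{-1/3})$ it is~\eqref{loop} with $U=z$. Hence the limiting correlation functions are $X_k^{\rm sine}$ and $X_k^{\rm Airy}$.

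\subsection{Moments and limit points}\label{sec:mom}

Choose $r=r_\imath$ and $F=s(\imath)^ks(-\imath)^{k+2}$ in~\eqref{loop}. This gives
\[
\E|s(\imath)|^{2k+4}\le O(1)\,\E Y^{2k+3}+o(1)\,\E Y^{2k+4},
\]
so all moments of $Y$ are bounded. Let $w_i$ be squares of independent standard Gaussian variables, independent of the $\xi_i$, and put
\begin{equation}
M(z)=c+\sum_i\frac{w_i}{\xi_i-z}.
\end{equation}
The average $\E_w$ over the weights satisfies $\E_wM=s$ and $\E_w|M(\imath)-s(\imath)|^{2k}\lesssim Y^k$. By Montel's theorem, the pair $(s,M)$ is tight for locally uniform convergence on $\IC\setminus\IR$. We pass to a subsequence that converges in law. All expectations below then converge by the moment bounds.

The limits $s$ and $M$ have non--negative imaginary part on $\IC_+$. Their representing measures $\mu$ and $\mu^w$ are the vague limits of $\sum_i\delta_{\xi_i}$ and $\sum_iw_i\delta_{\xi_i}$. Thus $\mu$ is a locally finite counting measure, $\mu^w$ is carried by its atoms, and $M$ is meromorphic on $\IC$. For continuous $f\ge0$ of compact support,
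\[
\E\exp\Big(-\int f\,d\mu^w\Big)=\E\exp\Big(-\frac12\int\log(1+2f)\,d\mu\Big).
\]
So the law of $M$ determines that of $\mu$. It remains to show that \emph{the law of the limit $M$ depends only on $U$}. Convergence of the correlation measures then follows from the moment bounds.

In the limit, Eq.~\eqref{loop} holds with zero on the right. In the rest of this section $\eta=\im z>0$. We have $|s'(z)|\le|s(z)|/\eta$ and $|s[r_zr_{\bar z}^k]|\le|s(z)|/\eta^k$. The choice $r=r_z$, $F=s(\bar z)^2$ therefore gives $\E|s|^4\le\eta^{-1}\E|s|^3+(|U|+4\eta^{-2})\E|s|^2$ at the point $z$. Hence, uniformly in $z\in\IC_+$,
\begin{equation}\label{four}
\big(\E|s(z)|^4\big)^{1/4}\lesssim|U(z)|^{1/2}+1/\eta .
\end{equation}

\subsection{Two identities for the weighted resolvent}

We return to finite $n$ for an algebraic computation. Fix $z_1,\dots,z_k\in\IC_+$ and $t_1,\dots,t_k\in\IC$, and put
\[
\varphi=\sum_a(t_ar_{z_a}+\bar t_ar_{\bar z_a}),\qquad \kappa=1[\varphi],\qquad \Phi=\exp(\imath M[\varphi]),\qquad e=\frac1{1-2\imath\varphi},\qquad h=e-1 .
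\]
Then $\E_w\Phi=F_\varphi$ and $2\nabla F_\varphi=F_\varphi h'/e$. Under the complex average $\langle\,\cdot\,\rangle=\E_w[\,\cdot\,\Phi]/F_\varphi$ the weights still factorize, with $\langle w_i\rangle=e_i$ and $\langle w_i^2\rangle=3e_i^2$. Here we abbreviate $r_i=r(\xi_i)$ for any function $r$, and we set $r_{ij}=(r_i-r_j)/(\xi_i-\xi_j)$ and $r_{ii}=r_i'$. Expanding the squares, we find
\begin{align}
\big\langle(M^2-M')[r]\big\rangle&=c^2\,1[r]+2c\sum_ir_ie_i-\sum_{i\ne j}r_{ij}e_ie_j-3\sum_ir_i'e_i^2+\sum_ir_i'e_i,\label{expM}\\
\mathcal L(r):=(s^2+s')[r]-\frac{2s[r\nabla F_\varphi]}{F_\varphi}&=c^2\,1[r]+2c\sum_ir_i-\sum_{i\ne j}r_{ij}-2\sum_ir_i'-\sum_i\frac{r_ih_i'}{e_i}.\label{exps}
\end{align}

First take $r=2\imath\varphi$ in~\eqref{expM}. Then $re=h$, $1[r]=1[h]$ and $r_{ij}e_ie_j=h_{ij}$, also for $i=j$. Comparison with~\eqref{exps} gives
\begin{equation}\label{id1}
2\imath\big\langle(M^2-M')[\varphi]\big\rangle=\mathcal L(h).
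\end{equation}
Next take $r=2\imath(\xi\varphi-\kappa)$, and put $\tilde h=\xi h-2\imath\kappa\in\mathcal R$. Now
\[
re=\tilde h-2\imath\kappa h,\qquad r_{ij}e_ie_j=\tilde h_{ij}+h_ih_j,\qquad r'e=h+\xi h'/e,\qquad 1[r]=1[\tilde h]+4\kappa^2 .
\]
So~\eqref{expM} equals $\mathcal L(\tilde h)-s[h]^2-2\sum_ih_i^2-2\imath\kappa\sum_ih_i'/e_i$. The additional terms are themselves averages,
\begin{equation}\label{aux}
s[h]^2+2\sum_ih_i^2=-4\big\langle M[\varphi]^2\big\rangle,\qquad \sum_i\frac{h_i'}{e_i}=\frac{2s[\nabla F_\varphi]}{F_\varphi}=-2\imath\big\langle M'[\varphi]\big\rangle .
\end{equation}
We obtain
\begin{equation}\label{id2}
\Big\langle2\imath\big(z(M^2-M')\big)[\varphi]-4M[\varphi]^2+4\kappa M'[\varphi]\Big\rangle=\mathcal L(\tilde h).
\end{equation}

We multiply~\eqref{id1} and~\eqref{id2} by $F_\varphi$, take expectations and pass to the limit. By~\eqref{loop}, $\E F_\varphi\mathcal L(r)$ tends to $U[r]\,\E\Phi$. The numbers $U[r]$ are read off from $h=2\imath\varphi-4\varphi^2+O(\xi^{-3})$:
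\begin{equation}\label{coef}
1[h]=2\imath\kappa,\qquad z[h]=1[\tilde h]=2\imath\,z[\varphi]-4\kappa^2 .
\end{equation}

To interpret the result, view $\Phi$ as a plane wave in the variables $M_a=M(z_a)$. For an expression $v$ in $z$, $M$ and $M'$, with value $v_a$ at $z_a$, put
\[
D_v=\sum_a\Big(v_a\frac\partial{\partial M_a}+\bar v_a\frac\partial{\partial\bar M_a}\Big).
\]
Then $D_v\Phi=\imath v[\varphi]\Phi$, $D_1^2\Phi=-\kappa^2\Phi$ and $(D_M^2-D_M)\Phi=-M[\varphi]^2\Phi$. Identities between expectations of such terms extend from plane waves to all $\Phi\in C_c^\infty(\IC^k)$ by Fourier inversion. By a cutoff and the moment bounds, they extend to all smooth $\Phi$ on the product of $k$ Riemann spheres. If $v$ is a polynomial in $M$ of degree at most two, $D_v$ is a smooth vector field on this compact manifold.

We use one standard fact. Let $\mathcal G_t$ be the sum of a smooth time--dependent vector field and of squares of smooth vector fields on a compact manifold. A family of laws with $\frac d{dt}\E\Phi=\E\mathcal G_t\Phi$ for all smooth $\Phi$ consists of the marginals of the diffusion generated by $\mathcal G_t$. Indeed, the stochastic flow is smooth~\cite{Kunita}, so the backward equation has smooth solutions, and their pairing with the family is constant in time.

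\subsection{Uniqueness in the bulk}

Let $U=-\pi^2$. We first remove the last term on the left of~\eqref{id2}. This amounts to translation invariance, which Ref.~\cite{Riabov} also derives from the loop equation. Our argument is in the spirit of the Mermin--Wagner theorem.

Put $A_z=s(z)^2+s'(z)+\pi^2$, so that $\E A_zF=2\E s[r_z\nabla F]$. Let $z=\imath\eta$ with $\eta\to\infty$. For $F=A_{\bar z}$ we have $\nabla F=-2s(\bar z)r_{\bar z}^2-2r_{\bar z}^3$, and~\eqref{four} gives $\E|A_z|^2\lesssim\eta^{-2}$. Hence $zA_z$ has a weak limit point $A$ in $L^2$. If $r\in\mathcal R$ decays like $\xi^{-2}$, then $zs[r_zr]\to-s[r]$ in $L^2$, because the residue $zs(z)r(z)$ tends to zero by~\eqref{four}. Therefore
\[
\E AF=-2\,\E s[\nabla F]
\]
for every test function. For $F=A_{z'}$ the right hand side equals $2\partial_{z'}\E A_{z'}=0$. Since $\bar A$ is a weak limit of multiples of such $F$, we get $A=0$. Thus $\E s[\nabla F_\varphi]=0$, and~\eqref{aux} gives $\E\,\Phi M'[\varphi]=0$.

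With~\eqref{coef}, the identities~\eqref{id1} and~\eqref{id2} now become
\begin{equation}\label{bulkid}
\E D_{M^2+\pi^2}\Phi=0,\qquad \E D_{zM'}\Phi=\E\big(D_{z(M^2+\pi^2)}+2(D_M^2-D_M)+2\pi^2D_1^2\big)\Phi .
\end{equation}
Put $V_\pm=D_{M^2\pm\pi^2}/(2\pi)$. Then $\pi D_1=V_+-V_-$ and $[V_+,V_-]=D_M$, so that
\[
\pi^2D_1^2=V_+(V_+-2V_-)+D_M+V_-^2 .
\]
The first term has zero expectation by the first identity in~\eqref{bulkid}. Applying the second identity at the points $e^tz_a$, we obtain
\begin{equation}\label{FPbulk}
\frac d{dt}\E\Phi\big(M(e^tz_1),\dots,M(e^tz_k)\big)=\E\big(D_{e^tz(M^2+\pi^2)}+2D_M^2+2V_-^2\big)\Phi .
\end{equation}

As $M$ is a continuous map from $\IC$ to the sphere, the integrated form of~\eqref{FPbulk} and the identity $\E V_+\Phi=0$ persist for real $z_a$. On the real line we write $M=-\pi\cot(\theta/2)$ with an angle $\theta$. In each coordinate, $V_+$, $D_M$ and $V_-$ become $\partial_\theta$, $-\sin\theta\,\partial_\theta$ and $\cos\theta\,\partial_\theta$. Hence $\theta(0)$ is uniformly distributed, and the laws of $(\theta(e^tz_a))_a$ are the marginals of the It\^o diffusion
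\begin{equation}\label{sde}
d\theta_a=2\pi z_ae^t\,dt-2\sin\theta_a\,dB_1+2\cos\theta_a\,dB_2 ,
\end{equation}
where $B_1,B_2$ are independent Brownian motions.

Start~\eqref{sde} at time $-T$ from $(\theta(e^{-T}z_a))_a$ and, with the same noise, from $(\theta(0),\dots,\theta(0))$. Lift the initial differences to $[-\pi,\pi]$. In each coordinate the difference of the two solutions is a martingale, and it keeps its sign by pathwise uniqueness. Its mean modulus is thus constant in time. This constant tends to zero as $T\to\infty$, by continuity of $\theta$ and bounded convergence. At time $0$, the first solution has the law of $(\theta(z_a))_a$, while the law of the second is the same for every limit point. So the law of $M$ on the real line, and hence the law of $M$, is unique.

\subsection{Uniqueness at the edge}\label{sec:uedge}

Let $U=z$. Now~\eqref{id1} and~\eqref{coef} give $\E D_{M^2-z-M'}\Phi=2\E D_1^2\Phi$. This says that the laws of $(M(z_a-t))_a$ are the marginals of
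\begin{equation}\label{ric}
dM_a=(z_a-t-M_a^2)\,dt+2\,dB .
\end{equation}
Take two limit points $M$ and $\tilde M$. Start~\eqref{ric} at time $-T$ from $(M(z_a+T))_a$ and from $(\tilde M(z_a+T))_a$, with the same Brownian motion. It suffices to show that in each coordinate the two solutions $M_t$ and $\tilde M_t$ satisfy $M_0-\tilde M_0\to0$ in probability as $T\to\infty$. We drop the index $a$ and argue as in Weyl's limit point theory.

We have $M_t=\chi_t/\psi_t$, where
\[
d\psi=\chi\,dt,\qquad d\chi=(z-t)\psi\,dt+2\psi\,dB,\qquad \psi_{-T}=1,\quad\chi_{-T}=M_{-T}.
\]
The quantity $\im(\chi\bar\psi)=|\psi|^2\,\im M_t$ has derivative $\eta|\psi|^2$. It is thus positive for $t>-T$, so $\psi$ does not vanish and $\im M(z)>0$ almost surely. The Wronskian $\chi\tilde\psi-\tilde\chi\psi$ is constant. Hence
\begin{equation}\label{wronski}
|M_0-\tilde M_0|=\frac{|M_{-T}-\tilde M_{-T}|}{|\psi_0\tilde\psi_0|},\qquad |\psi_0|^2=\frac{\im M_{-T}}{\im M_0}\exp\int_{-T}^0\frac{\eta\,dt}{\im M_t}.
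\end{equation}
The ratio $|\xi-z-T|/|\xi-z|$ and its inverse are $O(T)$ for real $\xi$. Therefore $|M(z+T)|\lesssim T^2|M(z)|$ and $\im M(z+T)\gtrsim T^{-2}\im M(z)$. So, in probability, the factors in~\eqref{wronski} other than the exponentials contribute at most a power of $T$.

Since $\E\,\im M=\E\,\im s$, the bound~\eqref{four} gives $\E\int_{-T}^0\im M_t\,dt\lesssim T^{3/2}$. By the Cauchy--Schwarz inequality, the exponent in~\eqref{wronski} is at least $\eta T^2/\int_{-T}^0\im M_t\,dt$. This exceeds $T^{1/4}$ with probability tending to one. The same holds for $\tilde\psi$. Thus $M_0-\tilde M_0\to0$ in probability, and the proposition is proved.

\section{Bulk Statistics}\label{sec:bulk}

At a bulk point, $\epsilon=\im q_0/\pi$ is of order one. When~\eqref{ibp} is summed over $j$, only the term $a_jK_j$ is not a function of the spectrum $\lambda$. Its conditional mean is
\begin{equation}
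Q(\zeta)=\E\Big[\frac1n\sum_ja_jK_j\,\Big|\,\lambda\Big]=\frac1n\sum_{i=1}^p\frac{b_i\lambda_i}{\lambda_i-\zeta},\qquad b_i=\E[u_i^TC^{-1}u_i\,|\,\lambda]\in[0,1/\tau].
\end{equation}
We show in section~\ref{sec:order} that $Q$ is asymptotically an affine function of $K$. In section~\ref{sec:corr} we deduce part (b).

\subsection{Ordering of the eigenvector overlaps}\label{sec:order}

With $\beta_i=u_i^TC^{-1}u_i$, the joint density of eigenvalues and eigenvectors with respect to the Lebesgue and Haar measures is
\begin{equation}\label{jpdf}
P\propto\prod_{i<k\le p}|\lambda_i-\lambda_k|\prod_{i\le p}\lambda_i^{(n-p-1)/2}\exp(-n\lambda_i\beta_i/2).
\end{equation}
Exchanging $u_i$ and $u_k$ preserves the Haar measure and multiplies $P$ by $\exp(n(\lambda_i-\lambda_k)(\beta_i-\beta_k)/2)$. Of the two arrangements, the one that pairs the larger eigenvalue with the smaller overlap thus has the larger weight. Averaging over the pairs gives
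\begin{equation}\label{mono}
\lambda_i\ge\lambda_k\quad\Longrightarrow\quad b_i\le b_k .
\end{equation}
This is an instance of the classical Schur convexity of symmetric convex functions.

Put $K_0=1+xq_0$, and note that $n^{-1}\sum_ja_jq_0/d_j=q_0(\gamma^2-K_0)$. As $\im K_0\ge\tau^2$, there are bounded real numbers $b$ and $\alpha$ with
\begin{equation}\label{defb}
q_0(\gamma^2-K_0)=bK_0+\alpha .
\end{equation}
Let $\Theta=Q-bK-\alpha$. We restrict attention to spectra for which the conditional probability of the complement of $\Omega$ is at most $n^{-2}$. The other spectra have probability smaller than any power of $1/n$. They are negligible in~\eqref{ibp}, where all terms are polynomially bounded. Since $|K_j|\lesssim1/\im\zeta$, the lemma gives
\begin{equation}\label{theta}
|K-K_0|+|\Theta|\lesssim|\zeta-x|+\omega
\end{equation}
in its domain.

We claim that
\begin{equation}\label{flat}
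|b_k-b|\lesssim n^{-1/4}(\log n)^2\qquad\text{whenever }|\lambda_k-x|\le n^{-1/4}.
\end{equation}
Take $\zeta=x+2n^{-1/4}+\imath n^{-1/2}$ and the weights $\rho_i=n^{-1}\im(\lambda_i/(\lambda_i-\zeta))\ge0$. By~\eqref{theta},
\[
\sum_i\rho_i=\im K\asymp1,\qquad \sum_i\rho_i(b_i-b)=\im\Theta=O\big(n^{-1/4}(\log n)^2\big).
\]
The eigenvalues with $|\lambda_i-\re\zeta|>n^{-1/4}$ have total weight at most $2n^{-1/4}\,\im K(\re\zeta+\imath n^{-1/4})\lesssim n^{-1/4}$. All the others satisfy $\lambda_i\ge\lambda_k$, and hence $b_i\le b_k$ by~\eqref{mono}. This proves the lower bound on $b_k-b$. The point $x-2n^{-1/4}+\imath n^{-1/2}$ gives the upper bound in the same way.

Now let $\zeta=x+\delta z$ with $z$ in a compact subset of $\IC\setminus\IR$, and let $\zeta_1=x+\imath n^{-3/4}$. Then
\[
|\Theta(\zeta)-\Theta(\zeta_1)|\lesssim\frac{n^{-3/4}}n\sum_i\frac{|b_i-b|\,\lambda_i}{|\lambda_i-\zeta||\lambda_i-\zeta_1|}.
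\]
The terms with $|\lambda_i-x|>n^{-1/4}$ contribute $O(n^{-1/2})\,\im K(x+\imath n^{-1/4})=O(n^{-1/2})$. For the others we use~\eqref{flat} and the Cauchy--Schwarz inequality, with
\[
\frac1n\sum_i|\lambda_i-\zeta|^{-2}\lesssim nY,\qquad \frac1n\sum_i|\lambda_i-\zeta_1|^{-2}=n^{3/4}\,\im m(\zeta_1)\lesssim n^{3/4}.
\]
Adding the bound~\eqref{theta} for $\Theta(\zeta_1)$, we arrive at
\begin{equation}\label{thetalocal}
|\Theta(x+\delta z)|\lesssim n^{-1/8}(\log n)^2\sqrt Y .
\end{equation}

\subsection{Correlation functions}\label{sec:corr}

Summing~\eqref{ibp} over $j$ and dividing by $n$ gives
\begin{equation}\label{summed}
\E\,F\,(Q+mK-\gamma^2m+\epsilon K')[r]=2\epsilon\,\E\,K[r\nabla F].
\end{equation}
On the local scale, $K=1+xm+O(Y/n)$. By~\eqref{thetalocal},
\[
Q+mK-\gamma^2m=(b+m)(1+xm)+\alpha-\gamma^2m+o(1)Y^2 .
\]
The quadratic polynomial on the right has real coefficients, and it vanishes at $q_0$ by~\eqref{defb}. It therefore equals
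\[
x(m-q_0)(m-\bar q_0)=x\epsilon^2(s^2+\pi^2).
\]
Constants drop out of the right hand side of~\eqref{summed}, because $1[r\nabla F]=0$. After division by $x\epsilon^2$, Eq.~\eqref{summed} is thus the loop equation~\eqref{loop} with $U=-\pi^2$. The proposition gives the sine statistics at $x$.

For the factorization, let $\Psi-1$ be a smooth, compactly supported function with values in $[0,1]$, evaluated at finitely many values of the functions $s$ that belong to the other bulk points. The derivation of~\eqref{summed} applies to $F\Psi$. The only new term contains
\[
K[r\nabla\Psi]=\epsilon\sum_i\lambda_ir(\xi_i)\frac{\partial\Psi}{\partial\xi_i}.
\]
We have $\lambda_i|r(\xi_i)|\lesssim(1+|\xi_i|)^{-1}+1/n$. Each other bulk point, with local coordinates $\tilde\xi_i$ and control variable $\tilde Y$, contributes $O((1+\tilde\xi_i^2)^{-1})$ to $\partial\Psi/\partial\xi_i$. Since $\max(|\xi_i|,|\tilde\xi_i|)\to\infty$ uniformly in $i$, its contribution to the sum is $o(1)(Y+\tilde Y)$.

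Hence~\eqref{loop} also holds for the law reweighted by $\Psi/\E\Psi$, and the limiting process at $x$ is unchanged by the reweighting. In every joint limit, the process at $x$ is therefore independent of the others. The moment bounds give vague convergence of the joint correlation measures, and appendix~\ref{app} makes the convergence locally uniform. This proves part (b).

\section{Outliers and Soft Edges}\label{sec:edge}

At gap and edge points, $q_0$ is real and $\epsilon$ is small, so we can expand~\eqref{ibp}. The first order gives the outliers in section~\ref{sec:out}. The second order gives the Airy statistics in section~\ref{sec:airy}. The largest eigenvalue is treated in section~\ref{sec:max}.

Consider finite sums $f$ of products $Fr$ with $F$ of degree $d$, and put $A[Fr]=FA[r]$. Define
\[
\mathcal N(Fr)=F\hat r-Fr'-2r\nabla F,
\]
where $\hat r$ is the sum of the principal parts of $sr$ at the poles of $r$. The coefficients of $\hat r$ are test functions of degree one, so $\mathcal N$ raises the degree by at most one. For every $A$,
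\begin{equation}\label{N}
A[\mathcal N(Fr)]=F\,(sA+A')[r]-2A[r\nabla F].
\end{equation}
Inserting $m=q_0+\epsilon s$ and $K_j=q_0/d_j+k_j$ into~\eqref{ibp} and~\eqref{defK}, we get
\begin{equation}\label{rec}
\E k_j[f]=\frac{\epsilon a_j}{d_j^2}\,\E s[f]-\frac\epsilon{d_j}\,\E k_j[\mathcal Nf],\qquad \frac1n\sum_jk_j=\epsilon xs+\delta zm .
\end{equation}
We shall have $|\delta|\asymp n^{-1/2}$ or $|\delta|\asymp n^{-2/3}$. In both cases the lemma applies on the local scale. It gives $\E k_j[f]=o(1)\E Y^d$ for every $f$ of degree $d$, uniformly in $j$.

\subsection{Outliers}\label{sec:out}

At a gap point, take $\delta=\epsilon=n^{-1/2}$ and write $\sigma^2=g'(-1)$. Summing~\eqref{rec} over $j$ and using~\eqref{sums} gives
\[
\E(\sigma^2s-z)[f]=o(1)\,\E Y^{d+1}.
\]
With $f=(\sigma^2s(\bar z)-\bar z)r_z$ we obtain $\E|\sigma^2s(z)-z|^2=o(1)\E Y^2$. The case $z=\imath$ shows that $\E Y^2$ is bounded. Hence $s(z)-z/\sigma^2\to0$ in probability.

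Taking imaginary parts at $z=\imath$ and $z=2\imath$, we see that $\sum_i(\xi_i^2+1)^{-1}$ and $\sum_i(\xi_i^2+4)^{-1}$ both equal $\sigma^{-2}+o(1)$. Their difference tends to zero. Together with $\re s(\imath)\to0$, this yields, in probability,
\begin{equation}\label{gap}
\min_i|\xi_i|\to\infty,\qquad \sum_i\xi_i^{-2}-\sigma^{-2}\to0,\qquad s(0)\to0 .
\end{equation}

For part (d), divide $C$ by $\Lambda_o$, so that $\Lambda_o=1$. This preserves the upper bound in~\eqref{ass}, with $\tau^2$ in place of $\tau$. Passing to a subsequence, we may assume that $\sigma$ converges. Write $H=H_o+VV^T$, where the $N\times l$ matrix $V$ contains the $l$ rows of $W$ that belong to $\Lambda_o$. The hypotheses of (d) say precisely that $x_o$ is a gap point for $H_o$, with the stated $\sigma^2$. So~\eqref{gap} holds for the eigenvalues of $H_o$, with $\delta=N^{-1/2}$.

The eigenvalues of $H$ off the spectrum of $H_o$ are, with multiplicity, the zeros of the determinant of
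\[
\sqrt N\big(1_l+V^T(H_o-\zeta)^{-1}V\big)=s(0)1_l+\sum_i\frac{v_iv_i^T-1_l}{\xi_i}+z\sum_i\frac{v_iv_i^T}{\xi_i(\xi_i-z)} .
\]
Here the $v_i$ are independent standard Gaussian vectors in $\IR^l$, independent of $H_o$. By~\eqref{gap}, the central limit theorem applies to the first sum and the law of large numbers to the second. The matrix thus converges in law to $Z/\sigma+z1_l/\sigma^2$, locally uniformly in $z\in\IC$. By Hurwitz's theorem, the zeros converge to the spectrum of $-\sigma Z$, which has the law of the spectrum of $\sigma Z$. They are eigenvalues of $WW^T$ as well, since $x_o\ge1-\sqrt{1-\tau}>0$ by the Cauchy--Schwarz inequality. This proves part (d).

\subsection{Airy statistics at the soft edges}\label{sec:airy}

At an edge point, the scale in (c) satisfies $\delta=\epsilon^2g''(q_0)/2$. Applying~\eqref{rec} twice gives
\[
\E k_j[f]=\frac{\epsilon a_j}{d_j^2}\,\E s[f]-\frac{\epsilon^2a_j}{d_j^3}\,\E s[\mathcal Nf]+o(\epsilon^2)\,\E Y^{d+2}.
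\]
We sum over $j$ and use~\eqref{sums} with $g'(q_0)=0$. The terms $\epsilon x\,\E s[f]$ cancel, and we are left with
\[
\delta\,\E(zm)[f]=q_0\delta\,\E s[\mathcal Nf]+o(\epsilon^2)\,\E Y^{d+2}.
\]
Now divide by $q_0\delta$ and use $m=q_0+O(|\epsilon|Y)$. By~\eqref{N}, the result is the loop equation~\eqref{loop} with $U=z$. The proposition and appendix~\ref{app} prove the first assertion of (c).

\subsection{Distribution of the largest eigenvalue}\label{sec:max}

Let $-\min_ja_j<q_0<0$, so that all $d_j$ and $\delta$ are positive. The largest point of the limiting process has the Tracy--Widom law~\cite{AGZ}. We therefore only have to exclude that $(\lambda_{\max}-x)/\delta$ escapes to $+\infty$. It suffices to bound the mean of the positive part of $S=(\|W\|-\sqrt x)/\delta$.

We first show $\E S\le0$ by the comparison of Chevet and Gordon. The Sudakov--Fernique inequality states that, of two centered Gaussian processes, the one with the larger mean square increments has the larger expected supremum~\cite{Ver}. For unit vectors $u\in\IR^p$ and $v\in\IR^n$, put $t=C^{1/2}u$. We compare $u^TWv$ with $|t|\,y\cdot v+\tilde y\cdot t$, where $y$ and $\tilde y$ have independent centered Gaussian entries of variance $1/n$. The mean square increments of the second process exceed those of the first by
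\[
\frac1n\Big((|t|-|t'|)^2+2(|t||t'|-t\cdot t')(1-v\cdot v')\Big)\ge0 .
\]
Since $|q_0||t|^2+\sum_jd_jt_j^2=|u|^2=1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\E\|W\|\le\E\Big(\frac{|y|^2}{|q_0|}+\sum_j\frac{\tilde y_j^2}{d_j}\Big)^{1/2}\le\sqrt{g(q_0)}=\sqrt x .
\]

The distribution function $J$ of $S$ is continuous. It is log--concave, because the norm is convex and marginals of log--concave functions are log--concave~\cite{Prekopa}. As $J(S)$ is uniformly distributed,
\[
\log J(0)\ge\log J(\E S)\ge\E\log J(S)=-1 .
\]
The limiting process is almost surely non--empty, so there is a constant $L>0$ with $\log J(-L)\le-2$ for large $n$. Concavity then gives $\log J(-tL)\le-t$ for all $t\ge1$. The negative part of $S$ thus has mean at most $2L$. Since $\E S\le0$, so has the positive part. This completes the proof of the theorem.

\section{Conclusions}\label{sec:concl}

Under the assumptions~\eqref{ass}, we proved that an $l$--fold degeneracy changes neither the asymptotic level density nor the local correlations in the bulk and at regular soft edges. It also leaves the position and the fluctuation scale of a separated outlier unchanged. The reason is that $C$ enters the limit only through the function $g$, which is the same for all $l$.

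We needed no estimate of optimal precision. A rough bound down to the scale $n^{-3/4}$ suffices. At the edges this scale lies below the level spacing, and in the bulk the ordering~\eqref{mono} bridges the remaining scales. The identities~\eqref{id1} and~\eqref{id2} then replace the analysis of the differential systems in Refs.~\cite{BH,Riabov}.

As in Ref.~\cite{WKG}, the local statistics at the hard edge and at merging cuts are not covered. The exact Pfaffian formula given there for $l=2$ is a separate result, which we neither use nor rederive.

\appendix

\section{Pointwise Convergence of the Correlation Functions}\label{app}

We show that the functions $R_k$ in (b) and (c), including the joint ones, are locally bounded and locally Lipschitz, uniformly in $n$. By the Arzel\`a--Ascoli theorem, vague convergence then implies locally uniform convergence. Note that $x\gtrsim1$ also at an edge point, by~\eqref{ass} and~\eqref{sums}.

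Fix $k$ and $L$, and consider the density~\eqref{jpdf} with unordered eigenvalues. For $i\le k$, let $\xi_i$ be the local coordinate of $\lambda_i$ at the point assigned to it. Put
\[
\hat Y=k+\sum\ \sum_{i>k}(1+\xi_i^2)^{-1},
\]
where the outer sum runs over the points $x$ under consideration. This quantity does not depend on the first $k$ eigenvalues.

As a function of a single $\xi=\xi_i\in[-L-1,L+1]$ with $i\le k$, the density has the form $P=|\Pi|\exp\phi$. The real polynomial $\Pi$ collects the Vandermonde factors that vanish in $[-L-2,L+2]$. Its degree is $O(\hat Y)$, and $|\phi''|\lesssim\hat Y$ because $n\delta^2\lesssim1$.

Let $|\xi_*|\le L$. Let $I$ be an interval of length $1/\hat Y$ with endpoint $\xi_*$ on which $\phi'(\xi_*)(\xi-\xi_*)\ge0$. The polynomial
\[
\Pi_*(\xi)=\Pi(\xi)\big(1+\phi'(\xi_*)(\xi-\xi_*)\big)\exp\phi(\xi_*)
\]
has the same value and derivative at $\xi_*$ as $\Pi\exp\phi$, and $|\Pi_*|\lesssim P$ on $I$. Markov's inequality for a polynomial of degree $d$ reads $\sup_I|\Pi_*'|\le2d^2|I|^{-1}\sup_I|\Pi_*|$. It also implies $\sup_I|\Pi_*|\le8d^2|I|^{-1}\int_I|\Pi_*|$. Hence, for $|\xi_i|\le L$ and uniformly in all other variables,
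\[
P+\Big|\frac{\partial P}{\partial\xi_i}\Big|\lesssim\hat Y^6\int_{-L-1}^{L+1}P\,d\xi_i
\]
wherever the derivative exists. We apply this to each of the first $k$ variables in turn, integrate over the remaining eigenvalues and the eigenvectors, and multiply by $p!/(p-k)!$. The number of eigenvalues in each interval is $O(Y)$. Thus $R_k$ and its Lipschitz constant on $[-L,L]^k$ are at most a constant times $\E(\sum Y)^{7k}$, where the sum again runs over the points $x$. This expectation is bounded by the proposition.

\end{document}
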